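\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal A}
\newcommand{\Lc}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{Sharp bounds for the gain of optimal resource control in a reaction diffusion advection population model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much optimal resource control can gain in the logistic reaction diffusion advection model of Bao, Li, Liang and Zhao, with no-flux boundary condition, final time $T$, resource $0\le m\le M$ and cost $Bm^2$. On every smooth bounded domain and for every diffusion rate, the supremum over advection fields and initial data of the ratio of the optimal to the uncontrolled net benefit is the value of a control problem for two ordinary differential equations. If $T=4B\sin^2\theta$ with $0<\theta\le\pi/2$, this value is at most $(\theta/\sin\theta)^2\le\pi^2/4$, and it tends to $(\theta/\sin\theta)^2$ as $M\to\infty$. If $T>4B$, it is asymptotic to $e^{M(T-4B)}/(4BTM^2)$. Examples show that, when $M$ and the advection are unrestricted, giving more resource to denser places guarantees no larger fraction of the optimum than giving no resource at all.
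\end{abstract}

\section{Introduction}
This paper concerns the size of the benefit that resource control can produce in the model
\begin{equation}\label{state}
\begin{cases}
u_t-\nabla\cdot[\mu\nabla u-uh]=u(m-u)&\text{in }Q_T=\Omega\times(0,T),\\
(\mu\nabla u-uh)\cdot\nu=0&\text{on }\partial\Omega\times(0,T),\\
u(\cdot,0)=u_0&\text{in }\Omega.
\end{cases}
\end{equation}
The habitat $\Omega\subset\mathbb R^d$, $d\ge1$, is a smooth bounded domain, and $\mu,T,B,M$ are positive constants. An \emph{environment} is a pair consisting of an advection field $h\in L^\infty(Q_T;\mathbb R^d)$ and an initial density $u_0\in L^\infty(\Omega)\cap H^1(\Omega)$ with $u_0\ge0$, $u_0\not\equiv0$. Following Bao, Li, Liang and Zhao \cite{BLLZ}, we maximize the net benefit
\begin{equation}\label{J}
J(m)=\int_{Q_T}(u-Bm^2)\,dx\,dt\qquad\text{over}\qquad U=\{m\in L^\infty(Q_T):0\le m\le M\}.
\end{equation}
The maximum is denoted by $J^*$. A manager who does nothing receives $J(0)>0$, so the ratio $J^*/J(0)$ measures what the optimal control is worth.

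The functional \eqref{J} was studied for steady states by Ding et al.\ \cite{DFLLY} and for a parabolic diffusive model by Bintz and Lenhart \cite{BL}, while Finotti, Lenhart and Phan \cite{FLP} took the advection as the control. In \cite{BLLZ} an optimal control for \eqref{state} is shown to exist, is characterized by an adjoint equation, and is shown to be unique for small $T$ and large $B$. The estimate of the benefit in \cite[Lemma 2.2]{BLLZ} grows like $e^{MT}/M$ and does not involve $B$. From simulations, the authors also draw the practical rule that more resource should go where the population is larger. We ask how far the exponential estimate can be improved, and how much the rule can lose.

The closest earlier question is that of W.-M. Ni on steady states without advection. Lou \cite{Lou} showed that a nonconstant resource supports a total population larger than the total resource. The supremum of the ratio of these two quantities is $3$ on an interval, by Bai, He and Li \cite{BHL}, and is infinite for $d\ge2$, by Inoue and Kuto \cite{IK} and Heo and Kim \cite{HK}. For the shape of optimal steady resources see \cite{MNP}. These works involve neither a time horizon nor a quadratic cost, and we know of no earlier sharp bound for $J^*/J(0)$.

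Our answer is expressed through a single well-mixed patch of variable volume. Let $V$ and $n$ be measurable functions on $[0,T]$, with $V$ bounded between two positive constants and $0\le n\le M$. The masses $y$ and $z$ of the population in a patch of volume $V(t)$, with and without the resource $n(t)$, solve
\begin{equation}\label{patch}
y'=y\Big(n-\frac yV\Big),\qquad z'=-\frac{z^2}V,\qquad y(0)=z(0)=1.
\end{equation}
Put
\begin{equation}\label{Gamma}
\Gamma=\Gamma(T,B,M)=\sup_{V,\,n}\ \frac{\int_0^T(y-BVn^2)\,dt}{\int_0^Tz\,dt}.
\end{equation}
Then $\Gamma$ is nondecreasing in $M$, and $1\le\Gamma\le e^{MT}$ because $y\le e^{Mt}z$. We also put
\[
\theta=\arcsin\sqrt{\frac T{4B}},\quad \gamma=\Big(\frac\theta{\sin\theta}\Big)^2\quad\text{if }T\le4B,
\qquad\qquad \gamma=\infty\quad\text{if }T>4B.
\]
We prove the following four theorems.

\begin{thm}[Reduction to one patch]\label{T1}
For every $\Omega$, every $\mu$ and every environment,
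\[
J^*\le\Gamma\,J(0).
\]
For each fixed $\Omega$ and $\mu$, the supremum of $J^*/J(0)$ over smooth environments equals $\Gamma$. For $\Omega=(0,1)$, the supremum over all $\mu>0$ and all smooth environments with time-independent $h$ also equals $\Gamma$.
\end{thm}

\begin{thm}[The size of the gain]\label{T2}
Fix $T$ and $B$.
\begin{enumerate}
\item[(i)] If $T\le4B$, then $\Gamma\le(\theta/\sin\theta)^2\le\pi^2/4$ for every $M$, and $\Gamma\to(\theta/\sin\theta)^2$ as $M\to\infty$.
\item[(ii)] If $T>4B$, then
\[
\Gamma=(1+o(1))\,\frac{e^{M(T-4B)}}{4BTM^2}\qquad\text{as }M\to\infty.
\]
\end{enumerate}
\end{thm}

Thus, with $M$ unrestricted, the largest possible gain jumps from $\pi^2/4$ to infinity as $T$ passes $4B$. Unlike the answer to Ni's question, it is the same in every dimension.

\begin{thm}[The optimal expenditure and population]\label{T3}
Let $T<4B$. In every environment, every optimal control $m^*$ and its state $u^*$ satisfy
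\[
B\int_{Q_T}(m^*)^2\le(1-\theta\cot\theta)\int_{Q_T}u^*,\qquad
\int_{Q_T}u^*\le\frac{2\theta}{\sin2\theta}\,J(0).
\]
For each fixed $\Omega$ and $\mu$, these are the best constants valid for all $M$ and all environments.
\end{thm}

We say that $m\in U$, with state $u$, \emph{follows the density} if for a.e.\ $t$ there is a null subset of $\Omega$ outside which
\[
u(x,t)<u(x',t)\quad\Longrightarrow\quad m(x,t)\le m(x',t).
\]
This includes all spatially uniform controls and all feedbacks $m=g(t,u)$ with $g$ nondecreasing in $u$, even when $g$ is chosen with full knowledge of the environment.

\begin{thm}[A lower bound for simple strategies]\label{T4}
Fix $\Omega,\mu,T,B$, and let $0<R<\gamma$ and $\eps>0$. There are $M>0$ and a smooth environment $(h,u_0)$ for which $J^*\ge R\,J(0)$ and the following hold.
\begin{enumerate}
\item[(i)] Every $m\in U$ that follows the density has $J(m)\le(1+\eps)J(0)$.
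\item[(ii)] There are $\delta\in(0,T)$ and a smooth field $\tilde h$, equal to $h$ for $t\le\delta$, such that whenever $m,\tilde m\in U$ agree for $t\le\delta$, either $J(m)\le(1+\eps)J(0)$ or $\tilde J(\tilde m)<0$. Here $\tilde J$ is the net benefit in the environment $(\tilde h,u_0)$.
\end{enumerate}
\end{thm}

The control $m=0$ follows the density and needs no forecast of $h$. Hence, over all $M$ and all environments, the fraction of $J^*$ that can be guaranteed by following the density is exactly $1/\gamma$. By (ii) the same holds for deterministic rules that do not know the future advection. The fraction is $4/\pi^2$ at $T=4B$ and zero for $T>4B$.

Several tools in the proofs are borrowed. The upper bound in Theorem \ref{T1} starts from the Feynman--Kac formula. Our examples choose the advection so as to impose a given profile, as is done for ideal free dispersal in \cite{CCL,CC}. Theorem \ref{T4}(ii) is an adversary argument of the kind used for online algorithms \cite{BE}.

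Section 2 contains the preparatory estimates and constructions, and Section 3 the proofs of the theorems. In Section 4 the constants are evaluated at parameters used in \cite{BLLZ}.

\section{Preliminary lemmas}
Write $\A w=\nabla\cdot[\mu\nabla w-wh]$ and $\Lc\phi=\mu\Delta\phi+h\cdot\nabla\phi$. Weak solutions lie in $L^2(0,T;H^1(\Omega))$ and have time derivative in $L^2(0,T;H^1(\Omega)^*)$. We use the following facts from \cite[Theorems 1.1, 1.2 and Lemmas 2.3, 2.5]{BLLZ} and linear parabolic theory \cite{LSU}; see also \cite{FLP}. For each $m\in U$, problem \eqref{state} has a unique weak solution $u=u(m)$, which is nonnegative and bounded. The adjoint problem
\begin{equation}\label{adj}
-p_t-\Lc p=1+(m-2u)p,\qquad\partial_\nu p=0,\qquad p(\cdot,T)=0
\end{equation}
has a solution $p=p(m)\ge0$ in $W^{2,1}_l(Q_T)$ for all finite $l$, so $p$ and $\nabla p$ are bounded. Optimal controls exist, and each satisfies
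\begin{equation}\label{char}
m^*=\min\Big\{M,\frac{u(m^*)\,p(m^*)}{2B}\Big\}.
\end{equation}

Throughout, $v=u(0)$ and $q=p(0)$ are the state and adjoint of the zero control. The maximum principle gives $0\le q\le T-t$. If $\phi\in W^{2,1}_2(Q_T)$, $\partial_\nu\phi=0$ and $\phi(\cdot,T)=0$, then the weak form of \eqref{state} gives
\begin{equation}\label{test}
\int_\Omega u_0\,\phi(\cdot,0)+\int_{Q_T}u\,[\phi_t+\Lc\phi+(m-u)\phi]=0.
\end{equation}
Taking $\phi=p$, for general $m$ and for $m=0$, we obtain
\begin{equation}\label{dual}
\begin{split}
J(m)&=\int_\Omega u_0\,p(\cdot,0)+\int_{Q_T}(pu^2-Bm^2),\\
J(0)&=\int_\Omega u_0\,q(\cdot,0)+\int_{Q_T}qv^2.
\end{split}
\end{equation}

The first lemma is the usual $L^1$ estimate. What matters is that its constant does not depend on $h$ or $\mu$.

\begin{lem}\label{L1}
Let $m\in U$, $u=u(m)$ and $r\in L^\infty(Q_T)$. Let $w\ge0$ be a bounded weak solution of $w_t-\A w=w(m-w)+r$ with the no-flux condition. Then, for either sign and all $t\in[0,T]$,
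\[
\int_\Omega(w-u)_\pm(\cdot,t)\le e^{Mt}\Big(\int_\Omega(w(\cdot,0)-u_0)_\pm+\int_{Q_T}r_\pm\Big).
\]
In particular,
\begin{equation}\label{sandwich}
v\le u(m)\le e^{Mt}v.
\end{equation}
\end{lem}

\begin{proof}
The difference $f=w-u$ solves $f_t-\A f=(m-u-w)f+r$, and $m-u-w\le M$. Test with $\min\{f_+/\eps,1\}$. The diffusion term has the favorable sign. The advection term is at most $\|h\|_\infty\int_{\{0<f<\eps\}}|\nabla f|$, which tends to $0$ with $\eps$. Gronwall's inequality gives the estimate for $f_+$, and $f_-$ is treated in the same way. For \eqref{sandwich}, take $w=v$, for which $r=-mv\le0$, and $w=e^{Mt}v$, for which $r=w(M-m+w-v)\ge0$.
\end{proof}

The next lemma is where the arcsine enters.

\begin{lem}\label{L2}
If $T<4B$, the state $u^*$ of any optimal control satisfies
\[
\int_{Q_T}u^*\le\frac{\tan\theta}\theta\,J^*.
\]
\end{lem}

\begin{proof}
We drop the stars on $m$ and $u$. Put $c=up/(2B)$, so that $0\le m\le c$ by \eqref{char}. The function $w=p-(T-t)$ satisfies
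\[
-w_t-\Lc w=(m-2u)p\le c\,(p-4B)\le cw,\qquad \partial_\nu w=0,\qquad w(\cdot,T)=0.
\]
Since $c$ is bounded, $w\le0$. Thus $0\le p\le T-t<4B$.

For $s=4B\sin^2\omega$ with $0\le\omega<\pi/2$, define $G(s)=2B\omega\sin2\omega$. Then
\[
G(s)=s\,\omega\cot\omega,\qquad G'(s)=\tfrac12+\omega\cot2\omega\qquad(s>0).
\]
Recall that $\arcsin x/\sqrt{1-x^2}=\sum_{j\ge0}a_jx^{2j+1}$, where the numbers $a_j=(2j)!!/(2j+1)!!$ decrease from $a_0=1$. With $\sigma=s/(4B)$ this gives
\[
\frac{G(s)}{4B}=\sqrt{\sigma(1-\sigma)}\,\arcsin\sqrt\sigma=\sigma-\sum_{j\ge1}(a_{j-1}-a_j)\sigma^{j+1}.
\]
Hence $G$ is smooth on $[0,4B)$, $G(0)=0$, $G'(0)=1$, and both $G$ and $G'$ are concave. The function $\beta(\tau)=\tau/G(\tau)$ is therefore smooth and increasing on $[0,T]$, with $\beta(0)=1$ and $\beta(T)=\tan\theta/\theta$.

We need two pointwise inequalities. The first is
\begin{equation}\label{pt1}
\beta'(\tau)G(s)+\beta(\tau)G'(s)\ge1\qquad(0\le s\le\tau\le T).
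\end{equation}
Indeed, the left side is concave in $s$, equals $\beta(\tau)\ge1$ at $s=0$, and equals $(\beta G)'(\tau)=1$ at $s=\tau$. The second is
\begin{equation}\label{pt2}
u(m-u)G(p)+u(2u-m)\,pG'(p)\le pu^2-Bm^2 .
\end{equation}
For fixed values of $u$ and $p$, the left side is affine in $m$ and the right side is concave, so it suffices to check $m=0$ and $m=c$. At $m=0$ the inequality follows from $pG'(p)\le G(p)\le p$. If $p=4B\sin^2\omega>0$ and $m=c=2u\sin^2\omega$, the left side is
\[
pu^2\big[-\omega\cot\omega\cos2\omega+\cos^2\omega+2\omega\cos^2\omega\cot2\omega\big]=pu^2\cos^2\omega,
\]
which equals the right side. Note also that $pu^2-Bm^2\ge pu^2-Bc^2\ge0$.

Now take $\phi=\beta(T-t)G(p)$ in \eqref{test}. By \eqref{adj},
\[
\phi_t+\Lc\phi=-\beta'G(p)-\beta G'(p)+\beta(2u-m)\,pG'(p)+\mu\beta G''(p)|\nabla p|^2,
\]
and the last term is nonpositive. Using \eqref{pt1}, \eqref{pt2} and then \eqref{dual}, we find
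\[
\int_{Q_T}u\le\beta(T)\int_\Omega u_0\,p(\cdot,0)+\int_{Q_T}\beta(T-t)\,(pu^2-Bm^2)\le\beta(T)J^*.\qedhere
\]
\end{proof}

The matching example confines the population for a short time, feeds it, and releases it.

\begin{lem}\label{L3}
Let $0<R<\gamma$. There are constants $a,b>0$ and $I>RT/(1+a)$ with the following property. For $0<\delta<T$ and $\Lambda\ge1/\delta$, let
\[
V=\delta/a\ \text{ on }[0,\delta],\qquad V=\Lambda\ \text{ on }(\delta,T].
\]
There is a function $n$ with $0\le n\le b/\delta$ such that the solutions of \eqref{patch} satisfy
\[
\int_0^T(y-BVn^2)\,dt\to I,\qquad\int_0^Tz\,dt\to\frac T{1+a}
\]
as $\delta\to0$, uniformly in $\Lambda$.
\end{lem}

\begin{proof}
For $0<\eps<\alpha<\pi/2$ put
\[
\omega(t)=\eps+(\alpha-\eps)\frac t\delta,\qquad a=\frac{2(\alpha-\eps)}{\sin2\eps},\qquad b=\pi\tan\alpha.
\]
Let $n=2\omega'\tan\omega$ on $[0,\delta]$ and $n=0$ afterwards. Since $\tan\omega-1/\sin2\omega=-\cot2\omega$, the solutions on $[0,\delta]$ are
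\[
y=\frac{\sin2\eps}{\sin2\omega},\qquad z=\frac1{1+at/\delta}.
\]
On $[\delta,T]$ both change by $O(\delta)$. The two limits therefore hold with
\[
I=\frac{\alpha-\eps}a\Big(\frac{2T}{\sin2\alpha}-4B\int_\eps^\alpha\tan^2\omega\,d\omega\Big).
\]
As $\eps\to0$ we have $a\to\infty$ and
\[
\frac{(1+a)I}T\to\frac{4B}T\alpha^2+\alpha\tan\alpha\Big(\frac1{\sin^2\alpha}-\frac{4B}T\Big).
\]
If $T<4B$, this limit equals $\gamma$ for $\alpha=\theta$. If $T=4B$, it equals $\alpha^2+\alpha\cot\alpha$, which tends to $\pi^2/4$ as $\alpha\to\pi/2$. If $T>4B$, it tends to infinity as $\alpha\to\pi/2$. In each case we can choose $\alpha$ and then $\eps$ so that $(1+a)I/T>R$.
\end{proof}

Finally, advection can create two independent patches of prescribed volumes in any habitat. Fix open balls $O_1,O_2$, with centers $x_1,x_2$, whose closures are disjoint subsets of $\Omega$. Fix $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$, $\chi=1$ on $O_1$ and $\chi=0$ on $O_2$.

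\begin{lem}\label{L4}
For $i=1,2$, let $V_i$ be a measurable function on $[0,T]$ with values in a compact subinterval of $(0,|O_i|)$, and let $E_i(t)$ be the ball with center $x_i$ and volume $V_i(t)$. Let $c_1>0$ and $c_2\ge0$. There are smooth environments, indexed by $k\in\mathbb N$, whose states $u_k(m)$, $v_k=u_k(0)$ and net benefits $J_k$ have the following properties.
\begin{enumerate}
\item[(a)] If $m=\sum_in_i(t)\one_{E_i(t)}\in U$ and $y_i'=y_i(n_i-y_i/V_i)$, $y_i(0)=c_i$, then
\[
u_k(m)\to\sum_i\frac{y_i(t)}{V_i(t)}\one_{E_i(t)}\quad\text{in }L^1(Q_T).
\]
\item[(b)] The functions $v_k$ are uniformly bounded.
\item[(c)] Uniformly in $m\in U$,
\[
J_k(m)-J_k(0)\le\int_{Q_T}\big(T\chi\,m\,u_k(m)-Bm^2\big)+\int_{Q_T}(1-\chi)e^{Mt}v_k+O(1/k).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Choose smooth $V_{ik}\to V_i$ a.e., with values in the same compact intervals. Let $O$ be the ball of unit volume centered at the origin. Choose $\psi_k\in C_c^\infty(O)$ with $0\le\psi_k\le2$, $\int\psi_k=1$ and $\psi_k\to1$ locally uniformly in $O$. The functions
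\[
\rho_{ik}=\frac1{V_{ik}}\,\psi_k\Big(\frac{x-x_i}{V_{ik}^{1/d}}\Big),\qquad
j_{ik}=\frac{V_{ik}'}{d\,V_{ik}}\,(x-x_i)\rho_{ik}
\]
are supported in $O_i$ and satisfy $\partial_t\rho_{ik}+\nabla\cdot j_{ik}=0$. Set
\begin{gather*}
\rho_k=\rho_{1k}+\rho_{2k}+\frac1k,\qquad
h_k=\frac{\mu\nabla\rho_k+j_{1k}+j_{2k}}{\rho_k},\\
u_{0k}=\big(c_1\chi+c_2(1-\chi)\big)\rho_k(\cdot,0).
\end{gather*}
Then $h_k$ vanishes outside $O_1\cup O_2$. For the field $h_k$ we have $\partial_t\rho_k=\A\rho_k$, with the no-flux condition. Moreover $\rho_k\to\sum_i\one_{E_i(t)}/V_i(t)$ boundedly and a.e.

To prove (a), let $f=y_1\chi+y_2(1-\chi)$ and $w=f\rho_k$, so that $w(\cdot,0)=u_{0k}$. Since $\nabla f=0$ on $O_1\cup O_2$, the function $w$ satisfies the equation of Lemma \ref{L1} with
\[
r=f_t\rho_k-\frac\mu k\Delta f-f\rho_k(m-f\rho_k).
\]
By the equations for $y_i$, this residual tends to $0$ boundedly and a.e. Lemma \ref{L1} gives (a).

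Lemma \ref{L1} also gives $v_k\le\max\{c_1,c_2\}\rho_k$, which proves (b). By \eqref{sandwich} it follows that $u=u_k(m)$ is $O(1/k)$ outside $O_1\cup O_2$, uniformly in $m$. As $\Lc\chi=\mu\Delta\chi$ vanishes on $O_1\cup O_2$, identity \eqref{test} with $\phi=(T-t)\chi$ reads
\[
\int_{Q_T}\chi u=T\int_\Omega\chi u_{0k}+\int_{Q_T}(T-t)\chi\,(mu-u^2)+O(1/k).
\]
Subtract the same identity for $m=0$ and use $u\ge v_k$. This gives $\int\chi(u-v_k)\le T\int\chi mu+O(1/k)$. Together with $(1-\chi)(u-v_k)\le(1-\chi)e^{Mt}v_k$, it proves (c).
\end{proof}

\section{The proof of the main results}

\begin{proof}[Proof of Theorem \ref{T1}]
\emph{The upper bound.} We show that $J(m)\le\Gamma J(0)$ for every $m\in U$, and first reduce to smooth data. Suppose that $h_k\to h$, $m_k\to m$ and $u_{0k}\to u_0$ in $L^2$, with $h_k$ uniformly bounded and $m_k\in U$. The difference $f=u_k-u$ of the states solves, with zero total flux,
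\[
f_t-\nabla\cdot[\mu\nabla f-fh_k-u(h_k-h)]=(m_k-u_k-u)f+(m_k-m)u.
\]
Since $u$ is bounded, testing with $f$ shows that $f\to0$ in $L^2(Q_T)$. Thus $J(m)$ and $J(0)$ are continuous under such approximations. We may therefore assume that $h\in C_c^\infty(Q_T)$, that $m$ is smooth on $\overline{Q_T}$, and that $u_0$ is smooth, positive and constant near $\partial\Omega$. Then $u,v,q\in C^{2,1}(\overline{Q_T})$ and $u>0$ on $\overline{Q_T}$.

Let $X_t$ be the diffusion in $\overline\Omega$ with generator $\Lc$, normal reflection \cite{LS}, and initial density $u_0/\int_\Omega u_0$. Let $\E$ denote its expectation multiplied by $\int_\Omega u_0$, and set
\[
Y_t=\exp\int_0^t(m-u)(X_s,s)\,ds.
\]
For every $g\in C(\overline{Q_T})$,
\begin{equation}\label{FK}
\E\int_0^TY_t\,g(X_t,t)\,dt=\int_{Q_T}ug.
\end{equation}
Indeed, for smooth $g$, solve $-\phi_t-\Lc\phi-(m-u)\phi=g$ with $\partial_\nu\phi=0$ and $\phi(\cdot,T)=0$. Both sides of \eqref{FK} equal $\int_\Omega u_0\phi(\cdot,0)$, by It\^o's formula and by \eqref{test}. The general case follows by uniform approximation.

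We regard each path as a patch, by defining
\[
V_t=\frac{Y_t}{u(X_t,t)},\qquad n_t=m(X_t,t),\qquad Z_t=\Big(1+\int_0^t\frac{ds}{V_s}\Big)^{-1}.
\]
On each path $V$ is continuous and positive, and $(Y,Z)$ solves \eqref{patch}. By \eqref{FK} with $g=1-Bm^2/u$, and by the definition of $\Gamma$,
\begin{equation}\label{path}
J(m)=\E\int_0^T(Y_t-BV_tn_t^2)\,dt\le\Gamma\,\E\int_0^TZ_t\,dt.
\end{equation}
Now apply It\^o's formula to $Z_t\,q(X_t,t)$, using $q_t+\Lc q=2vq-1$ and $\partial_\nu q=0$. With $q$ and $v$ evaluated at $(X_t,t)$,
\begin{align*}
\E\int_0^TZ_t\,dt&=\int_\Omega u_0\,q(\cdot,0)+\E\int_0^Tq\Big(2vZ_t-\frac{Z_t^2}{V_t}\Big)dt\\
&\le\int_\Omega u_0\,q(\cdot,0)+\E\int_0^Tqv^2V_t\,dt.
\end{align*}
By \eqref{FK} with $g=qv^2/u$, the last term is $\int_{Q_T}qv^2$. So the right side equals $J(0)$ by \eqref{dual}, and \eqref{path} gives the upper bound.

\emph{Sharpness for fixed $\Omega$ and $\mu$.} Given $(V,n)$, apply Lemma \ref{L4} with $V_1=\lambda V$ and $c_1=\lambda$ for a small $\lambda>0$, with $c_2=0$, and with any admissible $V_2$. For $m=n\one_{E_1(t)}$, part (a) gives
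\[
J_k(m)\to\lambda\int_0^T(y-BVn^2)\,dt,\qquad J_k(0)\to\lambda\int_0^Tz\,dt.
\]
Taking the supremum over $(V,n)$ proves the second assertion.

\emph{Time-independent advection.} The quotient in \eqref{Gamma} is continuous under a.e.\ convergence of $V$ between fixed positive bounds. We may thus take $V$ smooth, and extend it smoothly and positively to $[0,T+1]$. Fix $\lambda>0$ so small that $\xi(s)=\frac12+\lambda\int_0^sV$ is less than $1$ on $[0,T+1]$. Choose $h\in C_c^\infty(0,1)$ with $h(\xi(s))=\lambda V(s)$ for these $s$.

For $0<\eps<1$, take $\psi\in C_c^\infty(0,\eps)$ with $0\le\psi\le1$ and $\psi=1$ on a set of measure at least $\eps-\eps^2$. Define
\[
\rho(\xi(s),t)=\psi(s-t)/V(s),
\]
and $\rho=0$ elsewhere. Then $\rho_t+(h\rho)_x=0$ and $\int_0^1\rho\,dx=\lambda\eps+O(\eps^2)$. Let $u_0=\rho(\cdot,0)$. Let $m=n(t)$ on the interval $(\xi(t),\xi(t+\eps))$, whose length is $\lambda\eps V(t)+O(\eps^2)$, and $m=0$ elsewhere. The residual of $w=y\rho$ in Lemma \ref{L1} is
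\[
r=y^2\rho\,\big(\rho-1/V(t)\big)-\mu y\rho_{xx}.
\]
The first term is $O(\eps^2)$ in $L^1(Q_T)$, and so is the second once $\mu=\mu(\eps)$ is small enough. The same applies to $w=z\rho$ and the zero control. Therefore
\[
J(m)=\lambda\eps\int_0^T(y-BVn^2)\,dt+O(\eps^2),\qquad J(0)=\lambda\eps\int_0^Tz\,dt+O(\eps^2).
\]
Letting $\eps\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
(i) Fix the environment, $T$ and $M$, and regard $J^*$, $\theta$ and $\gamma$ as functions of $B$. As a supremum of affine functions, $J^*$ is convex, hence locally Lipschitz, on $(0,\infty)$. Where it is differentiable, its derivative is $-\int_{Q_T}(m^*)^2$ for any optimal $m^*$. Since $\gamma=4B\theta^2/T$ and $B\,d\theta/dB=-\frac12\tan\theta$, Lemma \ref{L2} gives, for a.e.\ $B>T/4$,
\begin{equation}\label{mono}
-B\frac d{dB}\log J^*=\frac{\int_{Q_T}u^*}{J^*}-1\le\frac{\tan\theta}\theta-1=-B\frac d{dB}\log\gamma.
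\end{equation}
Thus $J^*/\gamma$ is nondecreasing on $(T/4,\infty)$, and by continuity on $[T/4,\infty)$.

As $B\to\infty$ we have $\gamma\to1$. Also $J^*\to J(0)$, because \eqref{test} with $\phi=T-t$ and \eqref{sandwich} give
\[
J(m)-J(0)\le\int_{Q_T}(Tmu-Bm^2)\le\frac{T^2e^{2MT}}{4B}\int_{Q_T}v^2.
\]
Hence $J^*\le\gamma J(0)$ whenever $B\ge T/4$, and $\Gamma\le\gamma$ by Theorem \ref{T1}. Conversely, for each $R<\gamma$, Lemma \ref{L3} with $\delta=b/M$ gives $\Gamma>R$ for all large $M$.

\medskip
(ii) Put $F(s)=1+M(s-2\sqrt{Bs})_+$ for $s\ge0$, and let $P$ solve
\[
P'=F(P),\qquad P(0)=0.
\]
Then $P$ is convex, and $P(\tau)=\tau$ for $\tau\le4B$. We compute $P(T)$ and then show that $\Gamma=(1+o(1))P(T)/T$.

\emph{The size of $P(T)$.} Let $\eta=1/(4BM)$ and $P(T)=4B\Sigma^2$. The substitution $P=4B\sigma^2$ gives
\[
M(T-4B)=\int_1^\Sigma\frac{2\sigma\,d\sigma}{\sigma^2-\sigma+\eta}
=\log\frac{\Sigma^2-\Sigma+\eta}\eta+\int_1^\Sigma\frac{d\sigma}{\sigma^2-\sigma+\eta}.
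\]
For small $\eta$,
\[
\int_1^\infty\frac{d\sigma}{\sigma^2-\sigma+\eta}
=\frac1{\sqrt{1-4\eta}}\log\frac{1+\sqrt{1-4\eta}}{1-\sqrt{1-4\eta}}=\log\frac1\eta+o(1).
\]
It follows first that $\Sigma\to\infty$, and then that $M(T-4B)=\log(\Sigma^2/\eta^2)+o(1)$. That is,
\begin{equation}\label{P}
P(T)=(1+o(1))\frac{e^{M(T-4B)}}{4BM^2}.
\end{equation}

\emph{The lower bound.} On $[0,t_0]$, where $t_0=T-4B$, put $n=M$ and $\zeta=M\sqrt{B/P(T-t)}$. Solve $y'=y(M-\zeta)$, $y(0)=1$, and put $V=y/\zeta$. Then
\[
y-BVn^2=y\Big(1-M\sqrt{BP(T-t)}\Big)=-\frac d{dt}\big[P(T-t)y\big].
\]
So $[0,t_0]$ contributes $P(T)-4By(t_0)$ to the numerator in \eqref{Gamma}. On $(t_0,T]$ take $n=0$ and $V=\Lambda$. This interval contributes $4By(t_0)$ in the limit $\Lambda\to\infty$. As $z\le1$, we get $\Gamma\ge P(T)/T$.

\emph{The upper bound.} Let $M\ge1$ and set
\[
\eps=M^{-2},\qquad S(\tau)=P((1+\eps)\tau),\qquad\kappa(\tau)=S(\tau)/\tau,\qquad R=\kappa(T).
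\]
The function $\kappa$ is $C^1$ and nondecreasing, and equals $1+\eps$ for $\tau\le2B$. In particular $1\le\kappa\le R$ on $[0,T]$. Write $\tau=T-t$, and add \eqref{test} with $\phi=\kappa(\tau)q$ to the definition of $J(m)$:
\[
J(m)=R\int_\Omega u_0\,q(\cdot,0)+\int_{Q_T}\Big\{u\big[1-\kappa-\kappa'q+\kappa q(2v+m-u)\big]-Bm^2\Big\}.
\]
We use the two elementary inequalities
\begin{gather*}
2\kappa quv\le Rqv^2+\frac{\kappa^2}Rqu^2,\\
\Big(1-\frac\kappa R\Big)\kappa qu^2+Bm^2\ge2mu\Big(1-\frac\kappa R\Big)\sqrt{B\kappa q}.
\end{gather*}
With \eqref{dual}, they yield $J(m)\le RJ(0)+\int_{Q_T}uH(\tau,q)$, where
\[
H(\tau,s)=1-\kappa-\kappa's+M\Big(\kappa s-2\Big(1-\frac\kappa R\Big)\sqrt{B\kappa s}\Big)_+.
\]
The function $H$ is convex in $s$, we have $0\le q\le\tau$, and $H(\tau,0)=1-\kappa\le0$. At the other endpoint, $\kappa+\kappa'\tau=S'=(1+\eps)F(S)$ and $\kappa/R\le\sqrt{\kappa/R}$ give
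\[
H(\tau,\tau)\le-\eps F(S)+2M\sqrt{B\kappa S/R}.
\]
Here $\kappa\le2+S/(2B)$ and $F(S)\ge(1+S)/(2+16B)$. Hence
\[
H(\tau,\tau)\le F(S)\big(-M^{-2}+CMR^{-1/2}\big),
\]
with $C$ depending only on $B$. By \eqref{P}, $R\ge P(T)/T$ grows exponentially in $M$. So $H(\tau,q)\le0$ for large $M$, independently of the environment, and $\Gamma\le R$ by Theorem \ref{T1}. Finally, $P'/P\le M+1/T$ on $[T,\infty)$, so
\[
R\le e^{\eps(MT+1)}P(T)/T=(1+o(1))P(T)/T.\qedhere
\]
\end{proof}

\begin{rk}
Taking $\phi=P(T-t)$ in \eqref{test} and using $Pu^2+Bm^2\ge2mu\sqrt{BP}$ gives $J^*\le P(T)\int_\Omega u_0$ for all $T,B,M$. The patch in the lower bound above, with $t_0=(T-4B)_+$, and Lemma \ref{L4} show that $P(T)$ is the best constant. The mass estimate in \cite[Lemma 2.2]{BLLZ} gives $(e^{MT}-1)/M$ in its place.
\end{rk}

\begin{proof}[Proof of Theorem \ref{T3}]
The first inequality is Lemma \ref{L2} rearranged. The second follows from Lemma \ref{L2} and $J^*\le\gamma J(0)$, because $\gamma\tan\theta/\theta=2\theta/\sin2\theta$.

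By Theorems \ref{T1} and \ref{T2}, there are bounds $M_k$ and environments with $J_k^*/J_k(0)\to\gamma(B)$. Let $m_k^*$ be optimal, with state $u_k^*$, and put $e_k=\int_{Q_T}(m_k^*)^2/J_k(0)$. The same control is admissible for any other cost constant $B'>T/4$. Therefore
\[
\frac{J_k^*}{J_k(0)}-(B'-B)e_k\le\gamma(B').
\]
Let $k\to\infty$, and then let $B'\to B$ from each side. We obtain $e_k\to-\gamma'(B)$. By the last equality in \eqref{mono},
\[
Be_k\to\gamma\Big(\frac{\tan\theta}\theta-1\Big),\qquad
\frac{\int_{Q_T}u_k^*}{J_k(0)}=\frac{J_k^*}{J_k(0)}+Be_k\to\gamma\,\frac{\tan\theta}\theta.
\]
Thus both constants are approached along this sequence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
We place the patch of Lemma \ref{L3} beside a second patch. During the feeding period the second patch is denser and much larger, but it contracts so fast that feeding it is useless.

Take $a,b,I$ from Lemma \ref{L3}. Below, $C$ denotes constants that depend only on $T,B,a,b$. For small $\delta\in(0,1)$ set
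\[
M=\frac b\delta,\qquad\Lambda=\frac{e^{2MT}}\delta,\qquad\ell=\frac{2ae^b}\delta,\qquad K=2M+2\ell.
\]
Note that $K\delta$ does not depend on $\delta$. Let $V,n,y,z$ be as in Lemma \ref{L3}. Apply Lemma \ref{L4} with
\[
V_1=\lambda V,\qquad c_1=\lambda,\qquad V_2=\lambda\sqrt\delta\,e^{-Kt},\qquad c_2=K\lambda\sqrt\delta,
\]
where $\lambda>0$ is small enough for these volumes, and $\tilde V_1$ below, to be admissible. In its proof we choose $V_{1k}=V_1$ on $[0,\delta]$, where $V_1$ is constant.

Without resource, the masses of the two patches are $z_1=\lambda z$ and $z_2=KV_2$. So the limit of $v_k$ is at most $a/\delta$ on $E_1(t)$ for $t<\delta$, and it equals $K$ on $E_2(t)$. Since $K\ge2M$,
\begin{equation}\label{decoy}
\int_0^Te^{Mt}z_2\,dt\le2\lambda\sqrt\delta.
\end{equation}
By Lemmas \ref{L3} and \ref{L4}(a), if first $k\to\infty$ and then $\delta\to0$,
\[
J_k(0)/\lambda\to T/(1+a),\qquad J_k(n\one_{E_1(t)})/\lambda\to I.
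\]
Hence, for all small $\delta$ and all $k$ large enough depending on $\delta$,
\begin{equation}\label{good}
J_k^*\ge RJ_k(0),\qquad J_k(0)\ge\lambda/C.
\end{equation}

Define
\begin{align*}
N_k&=\{(x,t):t<\delta,\ x\in E_1(t),\ v_k\le2a/\delta\},\\
D_k&=\{(x,t):t<\delta,\ x\in E_2(t),\ v_k>\ell\},
\end{align*}
and write $N_k(t)$ and $D_k(t)$ for their time slices. Since $v_k$ converges in measure,
\begin{equation}\label{meas}
\int_0^\delta\big(|E_1(t)\setminus N_k(t)|+|E_2(t)\setminus D_k(t)|\big)\,dt\to0.
\end{equation}
For every $m\in U$, \eqref{sandwich} shows that $u=u_k(m)$ satisfies
\begin{equation}\label{order}
u\le\ell\ \text{ on }N_k,\qquad u>\ell\ \text{ on }D_k.
\end{equation}
Outside $N_k$ we use $T\chi mu-\frac B2m^2\le T^2e^{2MT}\chi v_k^2/(2B)$. By Lemma \ref{L4}(a), (b) and \eqref{meas},
\[
\lim_{k\to\infty}e^{2MT}\int_{Q_T\setminus N_k}\chi v_k^2=e^{2MT}\int_\delta^T\frac{z_1^2}{V_1}\,dt\le T\lambda\delta.
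\]
Combining this with Lemma \ref{L4}(c) and \eqref{decoy}, we obtain, for large $k$ and all $m\in U$,
\begin{equation}\label{key}
J_k(m)-J_k(0)\le T\int_{N_k}mu-\frac B2\int_{Q_T}m^2+C\lambda\sqrt\delta.
\end{equation}

(i) Suppose that $m$ follows the density. For $t<\delta$, let $\bar m(t)$ be the essential supremum of $m(\cdot,t)$ on $N_k(t)$, or $0$ if this set is null. By \eqref{order}, for a.e.\ $t<\delta$ we have $m\ge\bar m(t)$ a.e.\ on $D_k(t)$. Also $\ell V_1(t)=2e^b\lambda$ and $V_2(t)\ge\lambda\sqrt\delta\,e^{-K\delta}$. Therefore
\begin{align*}
T\int_{N_k(t)}mu\,dx-\frac B2\int_\Omega m^2\,dx
&\le2Te^b\lambda\bar m-\frac B2V_2\bar m^2+\frac B2M^2|E_2(t)\setminus D_k(t)|\\
&\le\frac{C\lambda}{\sqrt\delta}+\frac B2M^2|E_2(t)\setminus D_k(t)|.
\end{align*}
Integrate over $(0,\delta)$. By \eqref{meas} and \eqref{key}, $J_k(m)-J_k(0)\le C\lambda\sqrt\delta$ for large $k$, uniformly over such $m$.

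(ii) Repeat the construction with $V_1$ replaced by
\[
\tilde V_1=V_1\ \text{ on }[0,\delta],\qquad\tilde V_1=\frac{\lambda e^{-K(t-\delta)}}{(1+a)K}\ \text{ on }(\delta,T].
\]
Keep $V_{2k}$ and $\psi_k$, and take $\tilde V_{1k}=V_1$ on $[0,\delta]$. Then the initial density is unchanged, and $\tilde h_k=h_k$ for $t\le\delta$. The uncontrolled mass of the first patch is now at most $\lambda$ for $t\le\delta$, and equals $K\tilde V_1$ for $t>\delta$. With \eqref{decoy}, this gives $\int_{Q_T}e^{Mt}\tilde v_k\le C\lambda\sqrt\delta$ for large $k$.

If $\tilde J_k(\tilde m)\ge0$, it follows from \eqref{sandwich} that $\int_{Q_T}\tilde m^2\le C\lambda\sqrt\delta$. Let $m$ agree with $\tilde m$ for $t\le\delta$. By \eqref{order}, $\int_{N_k}u^2\le\ell^2\lambda\delta^2/a\le C\lambda$. The Cauchy--Schwarz inequality in \eqref{key} now gives $J_k(m)-J_k(0)\le C\lambda\delta^{1/4}$.

In view of \eqref{good}, both assertions hold if we choose first $\delta$ small and then $k$ large.
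\end{proof}

\section{Numerical illustration}
The simulations in \cite{BLLZ} use $T=1$. The values below come from the formulas above, not from simulation.

\textbf{Dependence on the cost constant.} The following bounds hold for every habitat, diffusion rate, environment and resource bound. The decimals are rounded up.
\begin{center}
\begin{tabular}{c|c|c|c}
$B$ & $J^*/J(0)$ & $\int u^*/J(0)$ & $B\int(m^*)^2/\int u^*$\\ \hline
$1$ & $\pi^2/9<1.097$ & $1.210$ & $0.094$\\
$0.5$ & $\pi^2/8<1.234$ & $1.571$ & $0.215$
\end{tabular}
\end{center}
For $B=1$, no allocation of resource improves on doing nothing by as much as ten percent.

\textbf{Dependence on the resource bound.} For $B=0.25$ the ratio $J^*/J(0)$ is still at most $\pi^2/4<2.468$, however large $M$ is. For $B=0.1$, the value used most often in \cite{BLLZ}, its supremum is asymptotic to $2.5\,e^{0.6M}/M^2$. For finite $M$ we have the characterization \eqref{Gamma}, but no closed formula.

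\textbf{Dependence on the advection.} The upper bounds hold for all bounded fields, while the examples use fields that compress and dilute the population. We have not determined the best constants for $h=0$, for divergence-free fields, under a prescribed bound on $|h|$, or with Dirichlet boundary conditions.

\begin{thebibliography}{99}

\bibitem{BHL} X.~Bai, X.~He and F.~Li.
An optimization problem and its application in population dynamics.
{\em Proc. Amer. Math. Soc.}, 144:2161--2170, 2016.

\bibitem{BLLZ} L.~Bao, H.~Li, H.~Liang and G.~Zhao.
Optimal resource control in reaction diffusion advection population model.
arXiv:1812.11827, 2018.

\bibitem{BL} J.~Bintz and S.~Lenhart.
Optimal resource allocation for a diffusive population model.
{\em J. Biol. Systems}, 28:945--976, 2020.

\bibitem{BE} A.~Borodin and R.~El-Yaniv.
{\em Online Computation and Competitive Analysis}.
Cambridge University Press, 1998.

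\bibitem{CC} R.~S. Cantrell and C.~Cosner.
Evolutionary stability of ideal free dispersal under spatial heterogeneity and time periodicity.
{\em Math. Biosci.}, 305:71--76, 2018.

\bibitem{CCL} R.~S. Cantrell, C.~Cosner and Y.~Lou.
Evolution of dispersal and the ideal free distribution.
{\em Math. Biosci. Eng.}, 7:17--36, 2010.

\bibitem{DFLLY} W.~Ding, H.~Finotti, S.~Lenhart, Y.~Lou and Q.~Ye.
Optimal control of growth coefficient on a steady-state population model.
{\em Nonlinear Anal. Real World Appl.}, 11:688--704, 2010.

\bibitem{FLP} H.~Finotti, S.~Lenhart and T.~V. Phan.
Optimal control of advective direction in reaction-diffusion population models.
{\em Evol. Equ. Control Theory}, 1:81--107, 2012.

\bibitem{HK} J.~Heo and Y.~Kim.
On the ratio of biomass to total carrying capacity in high dimensions.
{\em J. Korean Math. Soc.}, 58:1227--1237, 2021.

\bibitem{IK} J.~Inoue and K.~Kuto.
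On the unboundedness of the ratio of species and resources for the diffusive logistic equation.
{\em Discrete Contin. Dyn. Syst. Ser. B}, 26:2441--2450, 2021.

\bibitem{LSU} O.~A. Ladyzhenskaya, V.~A. Solonnikov and N.~N. Ural'tseva.
{\em Linear and Quasilinear Equations of Parabolic Type}.
American Mathematical Society, 1968.

\bibitem{LS} P.-L. Lions and A.-S. Sznitman.
Stochastic differential equations with reflecting boundary conditions.
{\em Comm. Pure Appl. Math.}, 37:511--537, 1984.

\bibitem{Lou} Y.~Lou.
On the effects of migration and spatial heterogeneity on single and multiple species.
{\em J. Differential Equations}, 223:400--426, 2006.

\bibitem{MNP} I.~Mazari, G.~Nadin and Y.~Privat.
Optimisation of the total population size for logistic diffusive equations: bang-bang property and fragmentation rate.
{\em Comm. Partial Differential Equations}, 47:797--828, 2022.

\end{thebibliography}
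\end{document}
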